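\documentclass[11pt]{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Nml}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Deep Score Matching Needs Noise:\\ A Sharp Threshold at Depth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does noising the data help to learn a score, or only to sample with it? For Gaussian targets and a one-layer linear score, Perbost, Bach and Marion showed that gradient descent learns essentially the same estimator with and without noise. We prove that this equivalence extends to depth two and fails at every larger depth. For a linear network of depth $D\ge3$, isotropic initialization and any step-sizes within the local stability limit, there is an explicit accuracy threshold $\eps_D>0$. Above it, unnoised score matching takes a number of steps independent of the condition number $\kappa$. Below it, the worst-case number of steps is $\Theta(\kappa^{2-2/D})$. With noise, the number of steps is bounded independently of $\kappa$ at every accuracy. For a weight-tied network with a small generic initialization, the failure can be complete: without noise, the learned score stays nearly of rank one for $\Omega(\kappa^{2-2/D})$ steps. Depth two is the critical case. There, the checkpoints of unnoised gradient flow are, up to known scalars, exactly the noisy scores that a diffusion sampler uses.
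\end{abstract}

\section{Introduction}
Score matching fits the gradient of a log-density to data \citep{hyvarinen}. Diffusion models apply it to noised copies of the data and then sample by removing the noise gradually \citep{songermon,ho,songsde}. Noise therefore enters twice, in learning and in sampling. \citet{pbm} separated the two roles for Gaussian targets. In sampling, they proved that noisy scores remove the dependence on the condition number $\kappa$ that affects constant-step Langevin algorithms. In learning, they found no such gain: gradient descent on the unnoised loss, stopped early, gives essentially the estimator obtained with noise (their Theorem~7). They suggest on this basis that the advantage of noise lies in sampling.

That theorem concerns a score whose trainable parameter is the precision matrix itself. Our aim is to determine how far it extends. We keep the Gaussian target, the linear score, the loss and gradient descent, and we write the precision matrix as a product of $D$ layers. The conclusion survives for $D=2$ and is reversed for $D\ge3$.

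The reason is a race between directions. Along a direction of very small variance, the unnoised loss rewards an ever larger precision. From depth three on, this precision becomes huge within a bounded amount of training time, before the directions of large variance have been learned. The curvature of the loss grows with it, and the step-size must then be so small that learning almost stops. Noise caps the precision, and hence the curvature.

\paragraph{Contributions.}
In Section~\ref{sec:learning} we show that unnoised training from an isotropic initialization overestimates the variances by a universal factor $\theta_D>1$, for order $\kappa^{2-2/D}$ steps. Matching upper bounds give both the exponent and the exact accuracy at which the dependence on $\kappa$ appears (Table~\ref{tab}). We also treat initializations that do not commute with the covariance, where unnoised training collapses to rank one and noised training still converges at a rate free of $\kappa$. In Section~\ref{sec:sampling} we show that, at depth two, a single unnoised run supplies the scores at all noise levels.

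\begin{table}[t]
\caption{Worst-case number of stable gradient steps needed to reach relative Wasserstein error $\eps$, as $\kappa\to\infty$ with the other parameters fixed (Corollary~\ref{cor}). The threshold is $\eps_D=\sqrt{\theta_D}-1$, with $\theta_D$ defined in~\eqref{eq:theta}.}
\label{tab}
\begin{center}
\begin{tabular}{llcc}
\toprule
\textbf{Depth} & \textbf{Accuracy} & \textbf{Without noise} & \textbf{With noise}\\
\midrule
$D=1,2$ & any $\eps>0$ & $O(1)$ & $O(1)$\\
$D\ge3$ & $\eps>\eps_D$ & $O(1)$ & $O(1)$\\
$D\ge3$ & $\eps<\eps_D$ & $\Theta(\kappa^{2-2/D})$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Related work.}
The closest work is \citet{pbm}, whose loss and error metric we use. \citet{songermon} motivated noising partly by the empirical failure of score matching on data near a manifold. The rigorous separations that we know of are statistical and rest on multimodality or poor isoperimetry \citep{koehler,qin,schwienhorst}. The separation below holds for a Gaussian target, a well-specified model and the population loss.

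\citet{wang} and \citet{delbono} analyze the gradient flow of linear diffusion models. The latter find that training a one-layer score slows down on ill-conditioned Gaussian fields and that a second layer reduces the slowdown. We count gradient steps, which is essential here because the stable step-size degenerates during training.

We use several ideas from the theory of deep linear networks. The decoupling into scalar modes and the logistic solution at depth two are due to \citet{saxe}. The tendency of deeper networks to learn one direction at a time was studied by \citet{arora}, \citet{gissin} and \citet{li}, and the curvature of their minimizers by \citet{mulayoff} and \citet{marion}. To our knowledge, the factor $\theta_D$, the lower bound $\kappa^{2-2/D}$ at constant accuracy and the resulting separation between noised and unnoised training are new.

\section{Learning: deep scores need noise}
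\label{sec:learning}

\subsection{Problem setup}
The target is $\Nml(0,\Sigma)$ on $\mathbb R^d$. We choose units so that the largest eigenvalue of $\Sigma$ is $\lambda_{\max}=1$, and we set $\kappa=1/\lambda_{\min}\in[1,\infty]$. For a linear score $x\mapsto-Ax$, the score-matching loss at noise variance $t\ge0$ is
\[
L_t(A)=\tfrac12\Tr(A\Sigma_tA^\top)-\Tr A,\qquad \Sigma_t=\Sigma+t\I .
\]
For $t>0$ it equals the denoising loss up to a constant \citep{vincent}. One may also read $\Sigma$ as an empirical covariance. The case $\kappa=\infty$ then covers the regime with fewer samples than dimensions.

\paragraph{Model.}
The network of depth $D$ is $A=U^D$, where $U$ is a symmetric matrix. We train it by gradient descent for the Frobenius inner product:
\[
U_{k+1}=U_k-\alpha_k\nabla\Loss_t(U_k),\qquad \Loss_t(U)=\tfrac1DL_t(U^D),\qquad A_k=U_k^D .
\]
The initialization is \emph{isotropic} if $U_0=a_0^{1/D}\I$ with $a_0\ge0$. In that case $A_k$ is a function of $\Sigma$, and $a_k(\lambda)$ denotes its eigenvalue on the eigenspace of $\lambda$. The choice $D=1$, $a_0=0$ with a constant step-size gives the iterates of \citet{pbm}.

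The step-sizes $\alpha_k\ge0$ are \emph{$\gamma$-stable} if
\[
\alpha_k\,\|\nabla^2\Loss_t(U_k)\|\le\gamma\quad\text{for all }k .
\]
Here and below, $\|\cdot\|$ is the operator norm. The value $\gamma=2$ is the classical stability limit of gradient descent \citep[see][]{cohen}. Subject to this condition, the step-sizes may depend on $\Sigma$ and on the trajectory in any way.

\paragraph{Error.}
The Langevin diffusion driven by the learned score has invariant law $\Nml(0,A^{-1})$. We measure its relative error in 2-Wasserstein distance,
\[
\Err(A)=\frac{W_2\big(\Nml(0,A^{-1}),\Nml(0,\Sigma)\big)}{\sqrt{\Tr\Sigma}},
\]
and we set $\Err(A)=\infty$ unless $A\succ0$. Always returning the point $0$ has relative error $1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D$.

\subsection{Isotropic initialization: the condition-number dependence}
Let $\nu=1-2/D$. For $D\ge3$, define $\theta_D>1$ and $\eps_D>0$ by
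\begin{equation}\label{eq:theta}
\sum_{n\ge1}\frac{\theta_D^{-n}}{n-\nu}=\frac1\nu,\qquad \eps_D=\sqrt{\theta_D}-1 .
\end{equation}
Numerically, $\theta_3\approx1.10$ and $\theta_4\approx1.44$. Comparing the series with its first term and with a geometric series gives $D/2-1<\theta_D<D/2$. In particular $\eps_D>1$ for $D\ge10$.

The meaning of $\theta_D$ is clearest in continuous time. At depth one, noising is the same as weight decay, so we also allow weight decay here.

\begin{proposition}[Gradient flow]\label{prop:flow}
Let $D\ge3$, let $\Sigma$ be singular, and let $0<a_0\le1/2$. Consider $\dot U_\tau=-\nabla\Loss_0(U_\tau)-\xi(\tau)U_\tau$ with isotropic initialization and any continuous $\xi\ge0$. As long as the solution exists, every eigenvalue $\lambda>0$ of $\Sigma$ satisfies
\[
\lambda\,a_\tau(\lambda)\le\frac1{\theta_D}+D(a_0\lambda)^{2/D}.
\]
If $\xi=0$, the solution blows up at time $\tau_*=a_0^{-\nu}/(D-2)$, and
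\[
\lim_{a_0\to0}\ \lim_{\tau\uparrow\tau_*}A_\tau^{-1}=\theta_D\,\Sigma .
\]
\end{proposition}

A correct estimate has $\lambda a(\lambda)=1$. The flow thus finds the support of the data but inflates every variance, and neither early stopping nor weight decay corrects this. Our first main result shows that the same barrier holds for gradient descent and for nonsingular targets, and bounds from below the number of steps needed to cross it.

\begin{theorem}[Lower bound, isotropic initialization]\label{thm:iso}
Let $D\ge3$ and $0<\gamma\le2$. Run $K$ steps of $\gamma$-stable gradient descent on $\Loss_0$ from an isotropic initialization with $a_0>0$. For an eigenvalue $\lambda>0$ of $\Sigma$, set
\[
\delta=(a_0\lambda)^{2/D}+(\gamma\lambda)^{1/D}+\Big(1+\frac{\gamma K}{\kappa}\Big)\Big(\frac{\lambda_{\min}}{\lambda}\Big)^{\nu}.
\]
If $\delta\le c$, then
\[
0<\lambda\,a_K(\lambda)\le\frac1{\theta_D}+C\delta .
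\]
\end{theorem}

The first two terms of $\delta$ are small if $a_0$ and $\gamma$ are small constants. They are also small for all $a_0\le1$ and $\gamma\le2$ if $\lambda$ is a small constant. For fixed $\lambda$ and large $\kappa$, the last term stays small until $K$ is of order $\kappa^{1+\nu}=\kappa^{2-2/D}$. A single direction of variance $1/\kappa$ is enough to cause this delay, although it contributes almost nothing to the Wasserstein distance.

\begin{remark}[Untied layers]
Proposition~\ref{prop:flow} and Theorem~\ref{thm:iso} also hold for the usual deep linear network $A=U^{(D)}\cdots U^{(1)}$, trained on $L_0(A)$ with all layers initialized at $a_0^{1/D}\I$. By induction the layers remain equal to one matrix $U$ that commutes with $\Sigma$, and each has gradient $U^{D-1}(U^D\Sigma-\I)=\nabla\Loss_0(U)$. The Hessian of $\Loss_0$ is the restriction of the untied Hessian to the directions $(E,\dots,E)/\sqrt D$. Stability for the untied network therefore implies stability for the tied one.
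\end{remark}

\subsection{Generic initialization: collapse to rank one}
With an exactly isotropic start, the limiting bias is a known factor, which one could try to remove by rescaling the trained network. Our second main result shows that breaking the symmetry makes the failure far worse. It concerns data that lie near a subspace.

\begin{theorem}[Lower bound, generic initialization]\label{thm:gen}
Let $D\ge3$, $0<\gamma<2$ and $\mu,\eta,q\in(0,1)$. There exist $c=c(D,\gamma,\mu,\eta)>0$ and $s=s(D,\gamma,\mu,\eta,q)>0$ with the following property. Assume that
\begin{itemize}
\item the spectrum of $\Sigma$ lies in $[0,\ell]\cup[\mu,1]$ for some $\ell\in(0,\mu)$;
\item the largest eigenvalue $w_0$ of $U_0$ lies in $(0,s]$, and the others lie in $[-qw_0,qw_0]$;
\item the corresponding unit eigenvector satisfies $u_0^\top\Sigma u_0\le c$.
\end{itemize}
Then, for $\gamma$-stable gradient descent on $\Loss_0$ and every $K\le c\,\ell^{-(2-2/D)}$, all eigenvalues of $A_K$ but one lie in $[-\eta,\eta]$.
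\end{theorem}

All eigenvalues of the true precision matrix are at least $1$. The conclusion forces $\Err(A_K)\ge(2\eta)^{-1/2}-1$, since $\Tr A_K^{-1}\ge(d-1)/\eta$ whenever $A_K\succ0$. If the small eigenvalues of $\Sigma$ all equal $1/\kappa$, this lasts for $c\kappa^{2-2/D}$ steps. If they all vanish, it lasts forever.

The assumptions on $U_0$ are typical of random initializations when the effective rank of the data is a small fraction of $d$. Let $U_0=\sigma Z$, where $Z$ has a rotation-invariant density on the positive-definite matrices. Its top eigenvalue is almost surely simple, and $\mathbb E[u_0^\top\Sigma u_0]=\Tr\Sigma/d$. The constant $c$ does not depend on $q$. By Markov's inequality, the assumptions therefore hold with probability at least $1-\Tr\Sigma/(cd)-o(1)$ as $\sigma\to0$, uniformly in $\Sigma$.

\subsection{Noised training: removing the condition-number dependence}
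Noise replaces $\kappa$ by $\kappa_t=(1+t)/(\lambda_{\min}+t)\le1+1/t$, and this removes both obstructions.

\begin{proposition}[Upper bounds]\label{prop:up}
Let $D\ge2$.
\begin{itemize}
\item[(i)] Let $t\in[0,1]$ with $\kappa_t<\infty$. From the isotropic initialization $a_0=1/(1+t)$, gradient descent on $\Loss_t$ with a suitable constant $1$-stable step-size satisfies
\[
\Sigma_t\preceq A_K^{-1}\preceq\Sigma_t+2\exp\Big(-\frac{K}{4\kappa_t^{2-2/D}}\Big)\I .
\]
\item[(ii)] Let $\eps\in(0,1]$, $\omega\in(0,1/2]$, $\Tr\Sigma\ge d/\rho$ and $t=\eps^2/(4\rho)$. From any $U_0$ with $\omega\I\preceq U_0\preceq\I$, gradient descent on $\Loss_t$ with a suitable constant $1$-stable step-size satisfies $\Err(A_K)\le\eps$ for all $K\ge(\rho/(\omega\eps))^C$.
\end{itemize}
\end{proposition}

Part (ii) applies to the positive-definite initializations on which unnoised training collapses, and its bound does not involve $\kappa$.

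We now state the results as an $\eps$-complexity. For $\kappa,\rho\ge1$, consider all covariances, in any dimension, with $\lambda_{\max}=1$, $\lambda_{\min}\ge1/\kappa$ and $\Tr\Sigma\ge d/\rho$. Let $\mathsf K$ be the least $K$ such that, for each of them, some isotropic initialization with $a_0\le1$ and some $2$-stable step-sizes for $\Loss_0$ give $\Err(A_K)\le\eps$. Define $\mathsf K^{\rm noise}$ in the same way, with a free choice of $t\ge0$.

\begin{corollary}[$\eps$-complexity]\label{cor}\leavevmode
\begin{itemize}
\item[(i)] If $D\le2$, then $\mathsf K^{\rm noise}\le\mathsf K\le\lceil3\rho/\eps^2\rceil$.
\item[(ii)] If $D\ge3$ and $\eps\le1$, then $\mathsf K^{\rm noise}\le\big\lceil4(3\rho/\eps^2)^{2-2/D}\log(4\rho/\eps^2)\big\rceil$.
\item[(iii)] If $D\ge3$ and $\eps>\eps_D$, then $\mathsf K$ is bounded by a function of $D$, $\rho$ and $\eps$.
\item[(iv)] If $D\ge3$, $\eps<\eps_D$ and $\rho\ge\rho_0(D,\eps)$, then $\mathsf K=\Theta(\kappa^{2-2/D})$ as $\kappa\to\infty$.
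\end{itemize}
\end{corollary}

\section{Sampling: checkpoints replace noise levels at depth two}
\label{sec:sampling}
Depth two is the last depth at which early stopping can stand in for noise. At this depth the correspondence is exact along the whole trajectory, as one reads off the logistic solution of \citet{saxe}.

\begin{proposition}[Depth two]\label{prop:two}
Let $D=2$ and $U_0=\I$. The gradient flow of the unnoised loss $\Loss_0$ satisfies
\[
A_{\tau(t)}=(1+t)\,\Sigma_t^{-1}\quad\text{for all }t>0,\qquad\text{where }\tau(t)=\tfrac12\log(1+1/t).
\]
For any $n\ge2$, the step-sizes $\alpha_k=\frac1{2(n+k+1)}$ are $1$-stable for $\Loss_0$, and
\[
\frac n{n+K}(\I-\Sigma)\preceq A_K^{-1}-\Sigma\preceq\frac{n+1}{n+K+1}(\I-\Sigma).
\]
\end{proposition}

The score at noise variance $t$ is therefore $x\mapsto-A_{\tau(t)}x/(1+t)$. By Proposition~4 of \citet{pbm}, the $N$-step diffusion sampler with exact scores on a geometric grid from $t=\sqrt N$ to $t=N^{-2}$ has Wasserstein error at most $\sqrt d\,(2.2\log N+2.4)/N$. The same guarantee thus holds with $N$ checkpoints of one unnoised flow, run for time $\frac12\log(1+N^2)$. At depth two, even the sampling advantage of diffusion is available without noising the training data.

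\section{Conclusion}
Whether noise helps to learn a Gaussian score depends on the parametrization. Up to depth two, training time plays the role of an inverse noise level. From depth three on, unnoised gradient descent needs order $\kappa^{2-2/D}$ steps in the worst case to pass a fixed accuracy, and noise removes this cost.

Our lower bounds concern linear networks and step-sizes controlled by the local curvature. They do not cover momentum, adaptive preconditioning or schedules with occasional very long steps \citep{agarwal}. Theorem~\ref{thm:gen} is proved only for tied weights. We leave these extensions, and nonlinear networks, open.

\appendix
\numberwithin{theorem}{section}

\section{Preliminaries}

\paragraph{Derivatives.}
We have $\Loss_t(U)=\frac1{2D}\Tr(\Sigma_tU^{2D})-\frac1D\Tr U^D$. For symmetric $E$, and with sums over nonnegative integers,
\begin{align}
-\nabla\Loss_t(U)&=U^{D-1}-\frac1{2D}\sum_{i+j=2D-1}U^i\Sigma_tU^j,\label{eq:grad}\\
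\nabla^2\Loss_t(U)[E,E]&=\frac1D\sum_{i+j+l=2D-2}\Tr(\Sigma_tU^iEU^jEU^l)-\sum_{i+j=D-2}\Tr(U^iEU^jE).\label{eq:hess}
\end{align}
Since $|\Tr(MEM'E)|\le\|M\|\|M'\|\|E\|_F^2$, it follows that
\begin{equation}\label{eq:hessup}
\|\nabla^2\Loss_t(U)\|\le(2D-1)\|\Sigma_t\|\|U\|^{2D-2}+(D-1)\|U\|^{D-2}.
\end{equation}
If $Uu=wu$ with $|u|=1$, then $\nabla^2\Loss_0(U)[uu^\top,uu^\top]=w^{D-2}\big((2D-1)w^Du^\top\Sigma u-(D-1)\big)$. Hence, for $D\ge3$ and $w>0$,
\begin{equation}\label{eq:hessdiag}
w^Du^\top\Sigma u\le\tfrac18\quad\Longrightarrow\quad\|\nabla^2\Loss_0(U)\|\ge w^{D-2}.
\end{equation}

\paragraph{Wasserstein distance.}
We have $W_2(\Nml(0,S),\Nml(0,S'))\le\|S^{1/2}-S'^{1/2}\|_F$, with equality when $S$ and $S'$ commute \citep{gelbrich}. In particular, if $A$ commutes with $\Sigma$ and $\Tr\Sigma\ge d/\rho$, then
\begin{equation}\label{eq:sandwich}
\Sigma\preceq A^{-1}\preceq\Sigma+x\I\quad\Longrightarrow\quad\Err(A)\le\sqrt{\rho x}.
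\end{equation}

\paragraph{Scalar dynamics.}
From an isotropic initialization, the eigenvalue $w_k$ of $U_k$ associated with an eigenvalue $\lambda$ of $\Sigma_t$ obeys
\[
w_{k+1}=w_k+\alpha_kf_\lambda(w_k),\qquad f_\lambda(w)=w^{D-1}(1-\lambda w^D).
\]
For $w\ge0$ with $\lambda w^D\le1$, we have $|f_\lambda'(w)|\le Dw^{D-2}$.

Let $D\ge3$. For $0\le y<1$, $a>0$ and $0\le\lambda a<1$, define
\[
\chi(y)=\nu\sum_{n\ge1}\frac{y^{n-\nu}}{n-\nu},\qquad
\Phi_\lambda(a)=a^{-\nu}-\lambda^\nu\chi(\lambda a),\qquad \Psi=\Phi_1 .
\]
Thus $\Phi_\lambda(a)=\lambda^\nu\Psi(\lambda a)$ for $\lambda>0$. The function $\Phi_\lambda$ measures elapsed training time.

\begin{lemma}\label{lem:clock}
(i) $\frac{\mathrm d}{\mathrm dw}\Phi_\lambda(w^D)=-(D-2)/f_\lambda(w)$.
(ii) $0\le\chi(y)\le(D-2)y^{2/D}$ for $y\le1/2$.
(iii) $\Psi(1/\theta_D)=0$ and $\Psi'\le-\nu$ on $(0,1)$.
\end{lemma}
\begin{proof}
Termwise differentiation gives $\Phi_\lambda'(a)=-\nu a^{-\nu-1}/(1-\lambda a)$. This proves (i) and the bound on $\Psi'$. The zero of $\Psi$ is the definition \eqref{eq:theta}. Finally, $\chi(y)\le\frac\nu{1-\nu}\frac{y^{1-\nu}}{1-y}$ and $\frac\nu{1-\nu}=\frac{D-2}2$.
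\end{proof}

The next lemma bounds the curvature from below. When the precision is large, the bound comes from rotating the direction of smallest variance towards that of largest variance.

\begin{lemma}\label{lem:curv}
Let $D\ge3$ and $\kappa\ge C$. Let $U$ be a function of $\Sigma$ whose eigenvalue $w$ at $\lambda_{\min}$ is positive. Then $\|\nabla^2\Loss_0(U)\|\ge c\,w^{D-2}(1+w^D)$.
\end{lemma}
\begin{proof}
Let $e,f$ be unit eigenvectors of $\Sigma$ for $\lambda_{\min}$ and $1$. Write $Uf=xf$ and $m=\max(w,|x|)$. The polynomial
\[
Q(x,w)=\sum_{i+j+l=2D-2}x^{i+l}w^j=2D(2D-1)\int_0^1(1-z)\big(x+z(w-x)\big)^{2D-2}\mathrm dz
\]
is a second divided difference of $z\mapsto z^{2D}$. It is homogeneous and positive away from the origin, so $Q(x,w)\ge cm^{2D-2}$. For $E=(ef^\top+fe^\top)/\sqrt2$, formula \eqref{eq:hess} gives
\[
\nabla^2\Loss_0(U)[E,E]\ge\frac{Q(x,w)+\lambda_{\min}Q(w,x)}{2D}-(D-1)m^{D-2}\ge cm^{2D-2}-(D-1)m^{D-2}.
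\]
This proves the claim when $w^D\ge C_0$, for a large constant $C_0$. When $w^D<C_0$, apply \eqref{eq:hessdiag} with $u=e$, which is allowed once $\kappa\ge8C_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:flow} and Theorem~\ref{thm:iso} (isotropic initialization)}

\subsection{Gradient flow}
\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Each eigenvalue of $U_\tau$ solves $\dot w=f_\lambda(w)-\xi w$. Fix $\lambda>0$ and write $a=a_\tau(\lambda)$, $a^*=a_\tau(0)$. By comparison of scalar differential equations, $0<a\le a^*$ and $\lambda a<1$. Lemma~\ref{lem:clock}(i) gives
\[
\frac{\mathrm d}{\mathrm d\tau}\big(\Phi_\lambda(a)-\Phi_0(a^*)\big)=(D-2)\,\xi\Big(\frac{a^{-\nu}}{1-\lambda a}-(a^*)^{-\nu}\Big)\ge0 .
\]
Integrating and dividing by $\lambda^\nu$, we get
\begin{equation}\label{eq:invariant}
\Psi(\lambda a)\ge(\lambda a^*)^{-\nu}-\chi(\lambda a_0),\qquad\text{with equality if }\xi=0 .
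\end{equation}
The first claim follows from Lemma~\ref{lem:clock}(ii)--(iii), since $(D-2)/\nu=D$.

If $\xi=0$, then $(a^*)^{-\nu}=a_0^{-\nu}-(D-2)\tau$, so $a^*\to\infty$ as $\tau\uparrow\tau_*$. By \eqref{eq:invariant}, $\Psi(\lambda a)\to-\chi(\lambda a_0)$. This limit tends to $0$ with $a_0$, so $1/a$ tends to $\theta_D\lambda$.
\end{proof}

\subsection{Gradient descent}
\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Write $w_k,a_k$ for the mode $\lambda$, and $w_k^*,a_k^*$ for the mode $\lambda_*=\lambda_{\min}$. The assumption $\delta\le c$ makes $a_0\lambda$, $\gamma\lambda$ and $1/\kappa\le\lambda_*/\lambda$ as small as we need. By Lemma~\ref{lem:curv} and stability, whenever $w_k^*>0$,
\begin{equation}\label{eq:beta}
\beta_k:=\alpha_k(a_k^*)^\nu\le\frac{C\gamma}{1+a_k^*}.
\end{equation}

\emph{Step 1: ordering.} We show by induction that $0<w_k\le w_k^*$, $\lambda a_k<1$ and $\lambda_*a_k^*<1$. If this holds at step $k$, neither mode decreases. From $a_{k+1}=a_k(1+\alpha_ka_k^\nu(1-\lambda a_k))^D$ and \eqref{eq:beta},
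\begin{equation}\label{eq:incr}
a_{k+1}\le Ca_k,\qquad a_{k+1}\le a_k+C\gamma(1-\lambda a_k),
\end{equation}
and likewise for the starred mode. Hence $1-\lambda a_{k+1}\ge(1-\lambda a_k)(1-C\gamma\lambda)>0$, and likewise $\lambda_*a_{k+1}^*<1$. On $[0,w_k^*]$, the map $w\mapsto w+\alpha_kf_{\lambda_*}(w)$ has derivative at least $1-(2D-1)\lambda_*\beta_ka_k^*>0$. Since $f_\lambda\le f_{\lambda_*}$ there, $w_{k+1}\le w_{k+1}^*$.

\emph{Step 2: the initial phase.} Let $\bar a=\sqrt{\gamma/\lambda}$. Let $k_0$ be the first $k\le K$ with $a_k^*\ge\bar a$, or $K$ if there is none. By \eqref{eq:incr},
\[
\lambda a_{k_0}^*\le\max\big(\lambda a_0,C\sqrt{\gamma\lambda}\big)\le C\delta^{D/2}.
\]
If $k_0=K$, the theorem follows. Otherwise, since $\Phi_\lambda$ is decreasing, Lemma~\ref{lem:clock}(ii) gives
\begin{equation}\label{eq:start}
\Phi_\lambda(a_{k_0})\ge\Phi_\lambda(a_{k_0}^*)\ge\Phi_{\lambda_*}(a_{k_0}^*)-C\lambda^\nu\delta .
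\end{equation}
For $k\ge k_0$ we have $\beta_k\le C\sqrt{\gamma\lambda}$, which is small. For $w\in[w_k,w_{k+1}]$, the bound on $f_\lambda'$ gives $|f_\lambda(w)-f_\lambda(w_k)|\le C\beta_kf_\lambda(w_k)$. By Lemma~\ref{lem:clock}(i),
\begin{equation}\label{eq:tick}
\Phi_\lambda(a_k)-\Phi_\lambda(a_{k+1})=(D-2)\alpha_k\big(1+O(\sqrt{\gamma\lambda})\big).
\end{equation}
The same estimate holds for the starred mode.

\emph{Step 3: until the starred mode saturates.} Let $k_1$ be the first $k\in[k_0,K]$ with $\lambda_*a_k^*\ge1/2$, or $K$ if there is none. By \eqref{eq:incr}, $\lambda_*a_{k_1}^*\le3/4$, so $\Phi_{\lambda_*}(a_{k_1}^*)\ge-C\lambda_*^\nu$. Also $\Phi_{\lambda_*}(a_{k_0}^*)\le\bar a^{-\nu}$. Summing \eqref{eq:tick} for the starred mode gives
\[
\sum_{k_0\le k<k_1}\alpha_k\le C(\bar a^{-\nu}+\lambda_*^\nu).
\]
Now subtract the two versions of \eqref{eq:tick}, sum over the same range and use \eqref{eq:start}:
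\[
\Phi_\lambda(a_{k_1})\ge\Phi_{\lambda_*}(a_{k_1}^*)-C\lambda^\nu\delta-C\sqrt{\gamma\lambda}\,(\bar a^{-\nu}+\lambda_*^\nu)\ge-C\lambda^\nu\delta .
\]
The last inequality uses $\sqrt{\gamma\lambda}\,\bar a^{-\nu}=\lambda^\nu(\gamma\lambda)^{1/D}$ and $\lambda_*^\nu\le\lambda^\nu\delta$.

\emph{Step 4: after saturation.} For $k_1\le k<K$ we have $a_k^*\ge\kappa/2$, so $\alpha_k\le C\gamma\kappa^{-1-\nu}$ by \eqref{eq:beta}. These steps decrease $\Phi_\lambda$ by at most $C\gamma K\kappa^{-1-\nu}\le C\lambda^\nu\delta$ in total. Thus $\Psi(\lambda a_K)\ge-C\delta$, and Lemma~\ref{lem:clock}(iii) concludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen} (generic initialization)}

\subsection{Overview}
The iterates no longer commute with $\Sigma$, so we follow their top eigenpair. Write $U=wuu^\top+B$ with $|u|=1$, $Bu=0$ and $b:=\|B\|<w$. Set
\[
a=w^D,\qquad r=u^\top\Sigma u,\qquad v=\Sigma u-ru,\qquad \beta=\alpha w^{D-2}.
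\]
Then $v\perp u$ and $|v|^2\le|\Sigma u|^2\le r$. Primes denote values after one step. We must show that $b$ stays small. We first show that $w$ reaches a large constant while $b$ and $r$ remain small. We then show that the remaining steps add up to a bounded training time.

\subsection{One step}
By \eqref{eq:grad}, in the decomposition $\mathbb Ru\oplus u^\perp$,
\[
U'=\begin{pmatrix}\tilde w&x^\top\\x&\tilde B\end{pmatrix},\qquad
\tilde w=w\big(1+\beta(1-ra)\big),\qquad
x=-\frac{\beta aw}{2D}\sum_{j=0}^{2D-1}(B/w)^jv,
\]
with $\|\tilde B\|\le\tilde b:=b+\alpha b^{D-1}(1+b^D)$.

\begin{lemma}\label{lem:step}
Suppose that $g:=\tilde w-\tilde b>0$, and let $z=(w'\I-\tilde B)^{-1}x$. Then $|z|\le|x|/g$ and
\[
\tilde w\le w'\le\tilde w+|x|^2/g,\qquad b'\le\tilde b+|x|^2/g,\qquad r'\le r+2v^\top z+|z|^2 .
\]
\end{lemma}
\begin{proof}
The top eigenvalue satisfies $w'\ge u^\top U'u=\tilde w$. The eigenvector equation then gives $u'\propto u+z$ and $w'=\tilde w+x^\top z$. By interlacing, the other eigenvalues are at most $\tilde b$. Completing the square in the quadratic form of $U'$ shows that they are at least $-\tilde b-|x|^2/\tilde w$. Finally, $z\perp u$, so $r'\le(u+z)^\top\Sigma(u+z)\le r+2v^\top z+|z|^2$.
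\end{proof}

\subsection{Growth phase}
\begin{lemma}\label{lem:growth}
Let $q\in[1/2,1)$, $b_0\le qw_0$ and $R\ge w_0$. Define
\[
\bar r=r_0\exp\Big(\frac{2(5R)^D}{1-q}\Big),\qquad
\zeta=\frac{12\,\bar rR^D(1+R^D)}{(1-q)^2}+\Big(\frac{w_0}R\Big)^{(1-q)/12},
\]
and assume that $(1+R)\zeta\le(1-q)/4$. Let $k_R\le\infty$ be the first $k$ with $w_k>R$. For $2$-stable step-sizes and all $k\le k_R$,
\[
w_k\le5R,\qquad r_k\le\bar r,\qquad b_k\le qw_k,\qquad b_k\le\zeta\max(w_k,R).
\]
\end{lemma}
\begin{proof}
The bounds hold at $k=0$. Assume that they hold up to a step $k<k_R$, and put $p=(1-q)/4\le1/8$. At this step, $b\le R\zeta\le p$ and $ra\le\zeta\le p$. By \eqref{eq:hessdiag}, $\beta\le2$. Since $D\ge3$, we have $(b/w)^{D-2}(1+b^D)\le q+p=1-3p$. Therefore
\[
\frac{\tilde b}{\tilde w}\le\frac bw\cdot\frac{1+\beta(1-3p)}{1+\beta(1-p)}\le\frac bw\Big(1-\frac{1-q}6\beta\Big).
\]
In particular $g\ge(1-q)w$. Let $\bar q=12\bar rR^{2D}/(1-q)^2\le\zeta\le q$. From $|x|\le\beta aw\sqrt r$ we obtain $|x|^2/g\le\frac{1-q}6\beta\bar qw$. Lemma~\ref{lem:step} yields
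\[
1+\frac\beta2\le\frac{w'}w\le1+2\beta,\qquad
r'\le r\exp\Big(\frac{2\beta a}{1-q}\Big),\qquad
\frac{b'}{w'}-\bar q\le\Big(1-\frac{1-q}6\beta\Big)\Big(\frac bw-\bar q\Big).
\]
The first bound gives $w_{k+1}\le5R$ and $a_{j+1}-a_j\ge\beta_ja_j$ for $j\le k$. Hence $\sum_{j\le k}\beta_ja_j\le(5R)^D$, and the second bound gives $r_{k+1}\le\bar r$. The third gives $b_{k+1}\le qw_{k+1}$, as well as
\[
\frac{b_{k+1}}{w_{k+1}}\le\bar q+\exp\Big(-\frac{1-q}6\sum_{j\le k}\beta_j\Big)\le\bar q+\Big(\frac{w_0}{w_{k+1}}\Big)^{(1-q)/12}.
\]
This implies $b_{k+1}\le\zeta\max(w_{k+1},R)$.
\end{proof}

\subsection{Large-curvature phase}
\begin{lemma}\label{lem:late}
Let $\gamma<2$, and let the spectrum of $\Sigma$ lie in $[0,\ell]\cup[\mu,1]$. There are $R\ge4$ and $c_1,C_1>0$, depending only on $D,\gamma,\mu$, such that the following holds. If $w_0\ge R$, $\max(b_0,r_0)\le c_1$ and $r_0a_0\le1/4$, then $\gamma$-stable gradient descent satisfies
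\[
b_k\le C_1\big(b_0+r_0^{1-1/D}\big)\qquad\text{for all }k\le c_1\ell^{-(2-2/D)}.
\]
\end{lemma}
\begin{proof}
In this proof, constants may depend on $D,\gamma,\mu$. We write $o(1)$ for a scalar or matrix whose norm becomes uniformly small as $R\to\infty$ and $c_1\to0$. We prove by induction that
\begin{equation}\label{eq:ind}
w\ge R,\qquad r\le r_0,\qquad ra\le1,\qquad (r-\ell)a\le\tfrac14,\qquad b\le1 .
\end{equation}

\emph{Step 1: the step-size.} Let $e$ be a top unit eigenvector of $\Sigma$, and let $f$ be its normalized projection on $u^\perp$. Since $(e^\top u)^2\le r$, we have $f^\top\Sigma f\ge(e^\top f)^2\ge1-r$. Take $E=(uf^\top+fu^\top)/\sqrt2$ in \eqref{eq:hess}. The term $i=l=0$ contributes at least $w^{2D-2}(1-r)/(2D)$. Every other term of the first sum contains, cyclically, a factor $\Sigma U$ or $U\Sigma$, of norm at most $w\sqrt r+b=o(1)w$. The second sum is at most $(D-1)w^{D-2}$. Hence $\|\nabla^2\Loss_0(U)\|\ge(1-o(1))w^{2D-2}/(2D)$, and
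\[
h:=\frac{\alpha w^{2D-2}}{2D}=\frac{\beta a}{2D}\le\frac{2+\gamma}2<2 .
\]
In particular, $\alpha$ and $\beta$ are $o(1)$.

\emph{Step 2: the top eigenpair.} We have $\tilde w\ge w$ and $\tilde b\le2$, so $g\ge w/2$. Also $x=-hw(\I+o(1))v$, whence $|x|^2/g\le Chw|v|^2$. Lemma~\ref{lem:step} gives $w\le w'\le(1+o(1))w$, then $z=-h(\I+o(1))v$, and
\begin{equation}\label{eq:late}
r'\le r-c_2h|v|^2,\qquad a'\le a\exp\big(D\beta(1-ra)+Ch|v|^2\big),
\end{equation}
where $c_2=(2-\gamma)/4$. The first two conditions in \eqref{eq:ind} are preserved. If $r=0$, then $r'=0$. Otherwise $r'\le r\exp(-c_2h|v|^2/r)$. Since $c_2/r\ge C$ and $D\beta\le1$, we get $r'a'\le ra\,e^{1-ra}\le1$.

For the fourth condition we may assume $r>\ell$, since $r'\le r$. Let $\Pi$ be the spectral projector of $\Sigma$ on $[\mu,1]$. Then $r\le|\Pi u|^2+\ell$ and $\Pi v=(\Sigma-r\I)\Pi u$. As $r\le\mu/2$, this gives $|v|^2\ge\mu^2(r-\ell)/4$. By \eqref{eq:late},
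\[
r'-\ell\le(r-\ell)\,e^{-c_2\mu^2h/4},\qquad a'\le a\,e^{h(2D^2/a+Cr)}=a\,e^{o(1)h}.
\]
Thus $(r'-\ell)a'\le(r-\ell)a\le1/4$.

\emph{Step 3: the total training time.} While $a\le1/(4\ell)$, we have $ra\le1/2$, and so $w+\alpha w^{D-1}/2\le w'\le2w$. It follows that $\alpha\le2^D\int_w^{w'}y^{1-D}\mathrm dy$. These step-sizes sum to at most $2^DR^{2-D}\le1/2$. Once $a>1/(4\ell)$, the bound $h<2$ gives $\alpha\le4D(4\ell)^{2-2/D}$. Over the whole range of $k$ in the statement, $\sum_j\alpha_j\le1$.

\emph{Step 4: the other eigenvalues.} Lemma~\ref{lem:step}, \eqref{eq:late} and $ra\le1$ give
\[
b'\le(1+2\alpha)b+Cw(r-r')\le(1+2\alpha)b+C\int_{r'}^ry^{-1/D}\mathrm dy .
\]
The integrals telescope. By Step 3, $b_{k+1}\le e^2(b_0+Cr_0^{1-1/D})$, which is at most $1$ for small $c_1$. This closes the induction.
\end{proof}

\subsection{Choice of constants}
\begin{proof}[Proof of Theorem~\ref{thm:gen}]
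We may assume $q\ge1/2$. Let $R,c_1,C_1$ be given by Lemma~\ref{lem:late}. We apply Lemma~\ref{lem:growth} twice, so that $c$ will not depend on $q$.

Consider first any state with $w\le5R_0$, $b\le w/2$ and $r\le2c$. Apply Lemma~\ref{lem:growth} from this state, with ratio $1/2$ and radius $R$. Its quantities $\bar r$ and $\zeta$ tend to $0$ as $c,R_0\to0$. We can therefore fix $c\le c_1$ and $\bar R_0\le\eta^{1/D}/5$, depending only on $D,\gamma,\mu,\eta$, so that for all $R_0\le\bar R_0$ the lemma applies and
\[
\max(5R\zeta,\bar r)\le\min(c_1,\eta^{1/D}),\qquad \bar r(5R)^D\le\tfrac14,\qquad C_1\big(5R\zeta+\bar r^{1-1/D}\big)\le\eta^{1/D}.
\]
Then $b\le\eta^{1/D}$ until $w$ exceeds $R$. By Lemma~\ref{lem:late}, this remains true for $c\,\ell^{-(2-2/D)}$ further steps.

It remains to reach such a state. Apply Lemma~\ref{lem:growth} from $U_0$, with ratio $q$ and radius $R_0$. Choose $R_0\le\bar R_0$ so small that $\bar r\le2c$ and the first term of $\zeta$ is at most $(1-q)/16$. Then choose $s\le R_0$ so small that the second term is also at most $(1-q)/16$. The lemma gives $b\le5R_0\le\eta^{1/D}$ until $w$ exceeds $R_0$. If that happens, the state has $w\le5R_0$, $b\le w/2$ and $r\le2c$.

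Hence $b_K\le\eta^{1/D}$ for all $K\le c\,\ell^{-(2-2/D)}$. All eigenvalues of $A_K$ but one have modulus at most $b_K^D\le\eta$.
\end{proof}

\section{Proof of Propositions~\ref{prop:up} and~\ref{prop:two} (upper bounds)}

\subsection{Isotropic initialization}
\begin{proof}[Proof of Proposition~\ref{prop:up}(i)]
Divide $\Sigma_t$ by $1+t$, multiply $A$ by $1+t$, and divide the step-size by $(1+t)^\nu$. This preserves the recursion and stability. We may thus take $a_0=1$ and eigenvalues $\lambda\in[1/\kappa_t,1]$.

Let $\alpha=\kappa_t^{-1-\nu}/(3D)$. On $[1,\lambda^{-1/D}]$, the map $w\mapsto w+\alpha f_\lambda(w)$ is increasing, lies above the identity and fixes the right endpoint. So $1\le a_k\le1/\lambda$ for all $k$, and \eqref{eq:hessup} gives $1$-stability. With $y_k=\lambda a_k$, Bernoulli's inequality gives $a_{k+1}\ge a_k(1+D\alpha(1-y_k))$. Therefore
\[
\frac1{a_{k+1}}-\lambda\le\Big(\frac1{a_k}-\lambda\Big)\frac{1-D\alpha y_k}{1+D\alpha(1-y_k)}\le\frac{1/a_k-\lambda}{1+D\alpha}.
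\]
Use $\log(1+D\alpha)\ge\frac14\kappa_t^{-1-\nu}$ and undo the scaling, which costs a factor $1+t\le2$.
\end{proof}

\subsection{Positive-definite initialization}
\begin{proof}[Proof of Proposition~\ref{prop:up}(ii)]
Let $G=-\nabla\Loss_t$, $M=(2/t)^{1/D}$ and $\mathcal R=\{U:\omega\I\preceq U\preceq M\I\}$. Since $t\I\preceq\Sigma_t\preceq2\I$,
\[
G(\omega\I)\succeq\tfrac12\omega^{D-1}\I,\qquad G(M\I)\preceq-\I .
\]

\emph{Invariance.} Let $U\in\mathcal R$, $m\in\{\omega,M\}$ and $Z=U-m\I$. Each $U^i-m^i\I$ is $Z$ times a polynomial in $U$. By \eqref{eq:grad}, $G(U)-G(m\I)$ has the form $ZY_1+Y_2Z$. It is symmetric, so it equals $ZY+Y^\top Z$ with $Y=(Y_1+Y_2^\top)/2$. Here $\|Y\|\le S:=CM^{2D-2}$, and we take $C\ge1$ so large that $S$ also bounds the Hessian on $\mathcal R$. Then
\[
U+\alpha G(U)-m\I=(\I+\alpha Y)^\top Z(\I+\alpha Y)+\alpha G(m\I)-\alpha^2Y^\top ZY .
\]
For $\alpha=\omega^{D-1}/(2MS^2)$, the right side is positive semidefinite when $m=\omega$ and negative semidefinite when $m=M$. The iterates thus stay in the convex set $\mathcal R$. As $\alpha S\le1$, each step is $1$-stable and decreases the loss by at least $\frac\alpha2\|G(U)\|_F^2$.

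\emph{Convergence.} Let $\Delta=U^D-\Sigma_t^{-1}$. The excess loss equals $\frac1{2D}\Tr(\Delta\Sigma_t\Delta)$, which lies between $\frac t{2D}\|\Delta\|_F^2$ and $\frac1D\|\Delta\|_F^2$. In an eigenbasis of $U$ with eigenvalues $w_i$,
\[
-G(U)_{ij}=\Big(\frac1D\sum_{l=0}^{D-1}w_i^lw_j^{D-1-l}\Big)\frac{(\Delta\Sigma_t+\Sigma_t\Delta)_{ij}}2 .
\]
Hence $\|G(U)\|_F\ge\omega^{D-1}t\|\Delta\|_F$, and each step multiplies the excess loss by at most $1-\alpha\omega^{2D-2}t^2$. Since $\|\Delta_0\|_F^2\le d/t^2$,
\[
\|\Delta_K\|_F^2\le2d\,t^{-3}\exp(-K\alpha\omega^{2D-2}t^2).
\]
Both $A_K$ and $\Sigma_t^{-1}$ have spectrum in $[\omega^D,\infty)$, where $y\mapsto y^{-1/2}$ is $\omega^{-3D/2}$-Lipschitz. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Consequently
\[
\Err(A_K)\le\sqrt{\rho t}+\sqrt{\rho/d}\;\omega^{-3D/2}\|\Delta_K\|_F .
\]
The first term is $\eps/2$, and the second is at most $\eps/2$ for $K\ge(\rho/(\omega\eps))^C$.
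\end{proof}

\subsection{Depth two}
\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $g=1/a-\lambda$. In the flow, $\dot a=2a(1-\lambda a)$, so $\dot g=-2g$ and $g_\tau=(1-\lambda)e^{-2\tau}$. At time $\tau(t)$ this gives $1/a=(\lambda+t)/(1+t)$.

For gradient descent, suppose that $g_k\ge0$ and put $x=\alpha_k(1-\lambda a_k)\in[0,\alpha_k]$. Since $a_{k+1}=a_k(1+x)^2$,
\[
g_{k+1}=g_k\Big(1-\alpha_k\frac{2+x}{(1+x)^2}\Big).
\]
The factor in parentheses increases with $x$. It lies between $1-2\alpha_k=\frac{n+k}{n+k+1}$ and $(1+\alpha_k)^{-2}\le\frac{n+k+1}{n+k+2}$. Both products telescope, which proves the two bounds. The lower one implies $\|A_k\|\le(n+k)/n$. By \eqref{eq:hessup}, $\alpha_k\|\nabla^2\Loss_0(U_k)\|\le\frac3{2n}+\frac1{2(n+1)}\le1$.
\end{proof}

\section{Proof of Corollary~\ref{cor} (\texorpdfstring{$\eps$}{epsilon}-complexity)}

\paragraph{(i) Depths one and two.}
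For $D=1$, take $a_0=0$ and $\alpha_k=1$. Then $1/a_K=\lambda/(1-(1-\lambda)^K)$ lies in $[\lambda,\lambda+1/K]$, because $(1-\lambda)^K\le1/(1+K\lambda)$. For $D=2$, Proposition~\ref{prop:two} with $n=2$ gives $1/a_K\in[\lambda,\lambda+3/K]$. Apply \eqref{eq:sandwich}.

\paragraph{(ii) Noised training.}
Take $t=\eps^2/(2\rho)$, so that $\kappa_t\le3\rho/\eps^2$. For the stated $K$, Proposition~\ref{prop:up}(i) gives $\Sigma\preceq A_K^{-1}\preceq\Sigma+(\eps^2/\rho)\I$. Apply \eqref{eq:sandwich}.

\paragraph{(iii) Above the threshold.}
Consider the scalar flows for all $\lambda\in[0,1]$, with $a_0=1/2$ and no weight decay. Stop them at the time when $a(0)=M$. By the equality case of \eqref{eq:invariant} and Lemma~\ref{lem:clock}(iii),
\[
\frac1{\theta_D}-\frac{M^{-\nu/2}}\nu\le\lambda a(\lambda)\le1\qquad\text{for }\lambda\ge M^{-1/2}.
\]
For smaller $\lambda$, monotonicity gives $\lambda\le1/a(\lambda)\le1/a(M^{-1/2})$. Hence, as $M\to\infty$,
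\[
\big|a(\lambda)^{-1/2}-\sqrt\lambda\big|\le\eps_D\sqrt\lambda+o(1)\qquad\text{uniformly in }\lambda\in[0,1].
\]
Fix $M$ so that the remainder is at most $(\eps-\eps_D)/(2\sqrt\rho)$. Up to the stopping time, all these flows stay in a compact subset of $(0,\infty)$. Euler's scheme with $K$ equal steps therefore converges to them uniformly in $\lambda$, and it is $1$-stable for large $K$ by \eqref{eq:hessup}. For some $K=K(D,\rho,\eps)$, its remainder is at most $(\eps-\eps_D)/\sqrt\rho$. The triangle inequality in $\mathbb R^d$ and $d\le\rho\Tr\Sigma$ then give $\Err(A_K)\le\eps$.

\paragraph{(iv) Below the threshold.}
The upper bound follows from Proposition~\ref{prop:up}(i) with $t=0$ and from \eqref{eq:sandwich}.

For the lower bound, let $\mu\le1/2$, $n=\lceil\mu^{-2}\rceil$ and $\kappa\ge\mu^{-2}$. In dimension $d=n+2$, take
\[
\Sigma=\operatorname{diag}\big(1,\underbrace{\mu,\dots,\mu}_{n},1/\kappa\big).
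\]
Then $d\mu\le\Tr\Sigma\le n\mu(1+2\mu)$, so this target is admissible when $\rho\ge1/\mu$. The initialization $a_0=0$ is a fixed point with infinite error. For $0<a_0\le1$ and $K\le\mu\kappa^{1+\nu}$, consider Theorem~\ref{thm:iso} with $\lambda=\mu$ and $\gamma=2$. Its parameter satisfies
\[
\delta\le3\mu^{2/D}+(2\mu)^{1/D}+\mu^\nu .
\]
For small $\mu$ the theorem applies, and the $n$ middle eigenvalues alone give
\[
\Err(A_K)\ge\frac{(1/\theta_D+C\delta)^{-1/2}-1}{\sqrt{1+2\mu}} .
\]
The right side tends to $\eps_D$ as $\mu\to0$, uniformly in $\kappa$, $K$ and $a_0$. Fix $\mu=\mu(D,\eps)$ so that it exceeds $\eps$, and set $\rho_0=1/\mu$. Then $\mathsf K>\mu\,\kappa^{2-2/D}$ for all $\kappa\ge\mu^{-2}$. \qed

\end{document}
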